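# Asynchronous Transaction Scheduling in Blockchain Sharding with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sharded blockchain, $s$ shards process transactions in parallel. Each transaction accesses at most $k$ shards, all within distance $d$ of the shard that generates it. Adhikari, Busch and Popovic gave multi-leader schedulers whose latency depends on $d$ rather than on the network diameter, but their latency analysis assumes synchrony. We remove this assumption.

We give deterministic schedulers that use no clocks or timeouts. They work on any known shard graph, with reliable shards and unrestricted message sizes. Our bounds apply after an arbitrary asynchronous history, as soon as message delays are at most the distances and execution steps take at most unit time. If at most $l$ pending transactions access any one shard, the latency is $O(d(l\cdot\min\{k,\sqrt s\}+\log^2 s))$ in the stateless model and $O(l\cdot\min\{k,\sqrt s\}+d\log^2 s)$ in the stateful model. Neither $d$ nor $l$ is known to the shards. Against the peak offline optimum over the lifetime of the pending transactions, the stateful scheduler is $O(\min\{k,\sqrt s\}+\log^2 s)$-competitive.

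As a consequence, the asynchronous dining philosophers problem on a known conflict graph with $n$ vertices and maximum degree $\delta$ has a deterministic solution with response time $O(\delta+\log^2 n)$, again with unrestricted message sizes. This is worst-case optimal for $\delta\ge\log^2 n$. The best earlier bounds we know are quadratic in $\delta$.

## 1 Introduction

Sharding raises the throughput of a blockchain by splitting its nodes into groups, called *shards*, that hold different accounts. A transaction is generated at a *home shard* and accesses accounts at its *destination shards*. Transactions with a common destination conflict, and a scheduler must order them consistently while new ones keep arriving.

A single leader can order all transactions, but then even a transaction between two adjacent shards may have to cross the network. Adhikari, Busch and Popovic [1] avoid this with a hierarchy of clusters, each with its own leader. Their algorithms are designed for partial synchrony, the usual model for blockchains. Their performance bounds are proved for synchronous executions.

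Standard tools do not close this gap, because asynchrony creates long chains of waiting shards. Suppose a synchronous scheduler runs over the $\alpha$-synchronizer [4] on a path of $s$ shards. Stall the first shard and let the others advance as far as they can. When the network recovers, the last shard may wait $\Omega(s)$ time for its next pulse. Ordering transactions by timestamps permits equally long chains. Fixed priorities keep chains short, but a fast leader of high priority can then starve a slow one.

We show that latency can be kept local without synchrony.

**Contributions.** Let $\kappa=\min\{k,\sqrt s\}$, and let $l$ bound the number of pending transactions that access one shard. As in [1], the shard graph is known, shards are reliable, and message sizes are unrestricted. Our time bounds need upper bounds on delays only while the latency is being measured.

- **Multi-Leader Coordination.** We give a deterministic, clock-free protocol that grants a leader exclusive access to a requested set of shards. If all requests have radius at most $d$ and each access lasts $O(d\log s)$ time, every request completes in $O(d\log^2 s)$ time, however many requests compete (Theorem 1).

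- **Stateless Scheduler.** When leaders never see account states and home shards collect the commit votes, we obtain latency $O(d(l\kappa+\log^2 s))$ (Theorem 2).

- **Dining Philosophers.** On a known conflict graph with $n$ vertices, a hungry philosopher $p$ eats within time $O(\deg(p)+\log^2 n)$. Given a proper coloring with $\chi$ colors, a variant achieves $O(\chi\log n+\log^2 n)$ for any degrees (Theorem 3).

- **Stateful Scheduler.** When leaders gather account states, we obtain latency $O(l\kappa+d\log^2 s)$ (Theorem 4). The bound derived in [1] under synchrony is $O(l\kappa\log s+d\log^2 s)$.

Both latency theorems are local. They need timing assumptions only in a ball around the home shard, and shards outside it may be stalled.

The main idea is to group clusters into larger *regions* that work in *epochs*. Regions have fixed, preemptive priorities. A doorway ensures that an epoch overlaps at most one epoch of each nearby region of higher priority. A region can have very many neighbors, so this alone gives no useful bound. However, an epoch never needs all its shards at once, and only $O(\log s)$ regions of each scale lie near any single request. A chain of waiting requests gains priority at every link, so it uses each region at most once. It is therefore too short to leave the ball in which the regions are few.

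**Paper Organization.** Section 2 discusses related work and Section 3 gives the model. Section 4 presents the coordination protocol. Sections 5 and 6 present the stateless and stateful schedulers. Section 7 concludes.

## 2 Related Work

The closest work is [1], from which we take the two scheduling models, the layered clusters with leaders, and greedy coloring of conflicts. Adhikari, Busch and Kowalski study stability under adversarial injection, first with synchrony [2] and then with partial synchrony [3]. The latency in [3] grows with a bound $\mathfrak D$ on the delay between *any* two shards. Table 1 compares the results.

| | Timing used in the analysis | Stateful multi-leader latency |
|---|---|---|
| [1] | Synchronous | $O(l\kappa\log s+d\log^2 s)$ |
| [3] | Partially synchronous | $O((b\kappa+\mathfrak D)\log D\log s)$ |
| This paper | Arbitrary history, then upper bounds on delays | $O(l\kappa+d\log^2 s)$ |

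*Table 1. Here $D$ is the diameter. The bound of [3] assumes a limited injection rate with burstiness $b$.*

In asynchronous resource allocation, Lynch [14] obtained a response time that is independent of the network size but exponential in the number of resource colors. Styer and Peterson [17] obtained $\delta^{O(\log\delta)}$. Awerbuch and Saks [5] and Choy and Singh [10] reduced this to roughly $\delta^2$ message delays, against a lower bound of $\Omega(\delta)$. Bar-Ilan and Peleg [6] gave improvements for synchronous networks. These algorithms need much less knowledge of the graph than ours and use smaller messages. Recent randomized algorithms treat wait-free locks under an oblivious scheduler [7] and anonymous dynamic networks [9].

Synchronizers [4, 13] bound the time from the start of an algorithm to its output. They do not bound the wait of a request that arrives after an arbitrary history. Ghaffari, Kuhn and Maus [12] use network decomposition to serialize one operation per vertex, each of constant radius, in $O(\log^2 n)$ synchronous rounds. Theorem 1 attains the same overhead for an unending asynchronous stream of operations on a known graph.

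Several ingredients come from earlier work. Choy and Singh [10] combine an asynchronous doorway with fixed priorities. Our partitions use the exponential shifts of Miller, Peng and Xu [15] and a tail bound from [16]. Our stamps follow Skeen's protocol, described in [8]. The split into light and heavy transactions appears in [1, 2]. The new parts are the use of the doorway between regions whose epochs are not atomic, and the confinement argument of Lemma 4.

## 3 Technical Preliminaries

### 3.1 Blockchain Sharding Model

There are $s\ge2$ shards. Each runs Byzantine consensus internally, and we treat it as one reliable process. The shard graph $G_s$ is complete and known to all shards. Its weights form a metric $\mathrm{dist}$ of diameter $D$, with distinct shards at distance at least 1. We write $B(v,r)$ for the closed ball of radius $r$ around $v$. Logarithms are to base 2.

Channels are reliable and FIFO, with no bandwidth limit. Shards have no clocks. Handling a message is instantaneous, since the cost of internal consensus is included in the weights. Executing transactions takes time and is done in *execution steps*. A run is a sequence of events with nondecreasing times, finitely many in any bounded interval. An adaptive adversary chooses all delays.

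**Definition 1 (Timely Interval).** An interval $[t,t']$ is *timely* in a set $U$ of shards if the following deadlines are met whenever they are at most $t'$:

- A message from $x\in U$ to $y\in U$ sent at time $\theta$ arrives by $\max\{\theta,t\}+\mathrm{dist}(x,y)$.
- An execution step begun in $U$ at time $\theta$ ends by $\max\{\theta,t\}+1$.

Subintervals of a timely interval are timely. Delays have no lower bounds, so some shards may be arbitrarily faster than others. Under partial synchrony [11], every interval after an unknown time GST is timely everywhere.

### 3.2 Transactions and Subtransactions

A transaction $T$ has a home shard and a nonempty set $S(T)$ of at most $k$ destinations, with one subtransaction for each. Its *radius* $d(T)$ is the largest distance from its home to a destination, or 1 if that distance is 0.

A transaction is *pending* from its generation until the scheduler *finalizes* it at its home shard. This may happen only after its outcome, commit or abort, is recorded at every destination. As in [1], each home shard has at most one pending transaction. The adversary chooses the transactions and their generation times.

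### 3.3 Stateless and Stateful Scheduling Models

In the *stateless* model, account states stay at their shards. Each destination validates its subtransaction in one execution step and votes. The transaction commits if all votes are positive. In [1] the leader collects the votes, while we let the home shard do so.

In the *stateful* model, a leader gathers account states. In one execution step it executes a set of pairwise nonconflicting transactions. Destinations later append the results in batches. Steps with disjoint sets of destinations may overlap, including at a shard that leads several clusters.

### 3.4 Conflicts and Competitive Ratio

Two transactions *conflict* if they share a destination. The *load* of a set of transactions is the largest number of them with a common destination.

Let $\mathcal T_t$ be the set of transactions pending at time $t$. Let $\tau^*(\mathcal T_t)$ be the optimal time to process this set alone as a batch, when delays equal distances and steps take unit time. Conflicting transactions need separate steps, and each transaction must reach its destinations. Hence $\tau^*(\mathcal T_t)$ is at least the load and at least the largest radius.

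For nonempty $\mathcal T_t$, let $t^-$ be the time its first member was generated and $t^+$ the time its last member finalizes. The *latency* at $t$ is $t^+-t$. Let $l_t$, $d_t$ and $\tau^*_t$ be the maxima of the load, the largest radius and $\tau^*$ over the sets $\mathcal T_\theta$ with $\theta\in[t^-,t^+]$. Then
$$\tau^*_t\ge\max\{l_t,d_t\}.\tag{1}$$

**Definition 2 (Peak Competitive Ratio).** The *peak competitive ratio* at time $t$ is $(t^+-t)/\tau^*_t$.

The definition in [1] divides by $\tau^*(\mathcal T_t)$, which can be smaller when the workload fluctuates. We do not prove bounds for that benchmark. The two agree for a single batch, measured from its release.

## 4 Multi-Leader Coordination

This section gives the protocol shared by both schedulers. We use the parameters
$$m=\lceil 6\log(4s)\rceil\ge18,\qquad u_q=m2^q,\qquad w_q=m^22^q .$$
We make no attempt to optimize constants.

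### 4.1 Shard Clustering

**Lemma 1.** For every $r>0$ there are $m$ partitions of the shards, with a center for each part, such that:

1. every shard is within distance $5mr$ of the center of its part;
2. every ball of radius $r$ meets at most $3m/2$ parts, counted over all $m$ partitions.

They can be found in expected polynomial time.

*Proof.* Build the partitions independently as follows. Each shard $y$ draws an exponential variable $\xi_y$ of mean $16r$. Shard $x$ joins the center $y$ that maximizes $\xi_y-\mathrm{dist}(x,y)$. The maximum is at least $\xi_x\ge0$, so $\mathrm{dist}(x,y)\le\xi_y$.

Since $4s\le e^{0.116m}$ and $m\le e^{0.161m}$, some variable exceeds $5mr$ with probability at most $sm\,e^{-5m/16}\le1/4$. Otherwise (1) holds.

Fix a shard $v$ and one partition, and put $X_y=\xi_y-\mathrm{dist}(v,y)$. If a shard of $B(v,r)$ joins $y$, then $X_y\ge\max_z X_z-2r$. Let $Z$ count the shards $y$ that satisfy this inequality.

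For $1\le j<s$, condition on which $j$ shards have the largest values and on all the other values. Let $\theta$ be the largest of those other values. The top $j$ values are then independent, each conditioned to exceed $\theta$. By memorylessness, each exceeds $\theta+2r$ with probability at least $e^{-1/8}\ge7/8$. The event $Z>j$ requires that none does. Thus $\Pr[Z>j]\le8^{-j}$, and
$$\mathbb E[4^{Z-1}]\le1+\sum_{j\ge1}(4^j-4^{j-1})8^{-j}=7/4 .$$

By Markov's inequality, the $m$ independent copies of $Z-1$ sum to more than $m/2$ with probability at most $(7/8)^m\le1/(4s)$. A union bound over $v$ shows that both properties hold with probability at least $1/2$. They can be checked in polynomial time, so we repeat until they hold. ∎

The following hierarchy is computed once and given to all shards. Nothing afterwards uses randomness. There is a *layer* for each integer $0\le q\le\lceil\log\max\{D,s\}\rceil$. A *height* is a pair $(q,i)$ with $1\le i\le m$, and heights are ordered lexicographically.

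**Clusters.** Apply Lemma 1 with $r=2^q$. The parts of the $i$-th partition are the *clusters* of height $(q,i)$, and their centers are their *leaders*.

**Regions.** Apply Lemma 1 again with $r=11u_q$. For each part of the $i$-th partition, take the union of the clusters of height $(q,i)$ whose leaders lie in that part. If this union is nonempty, it is a *region* of height $(q,i)$, and the center of the part is its *coordinator*.

Every shard belongs to exactly one cluster and one region of each height. Sets of different heights count as distinct even if they are equal. At layer $q$ we have:

- **(P1)** Every shard of a cluster is within $5u_q$ of its leader. For every $v$, at least $m/2$ clusters contain $B(v,2^q)$.
- **(P2)** All shards and leaders of a region are within $55w_q+5u_q\le56w_q$ of its coordinator.
- **(P3)** Every ball $B(v,6u_q)$ meets at most $3m/2$ regions.

For (P1), a ball that meets at most $3m/2$ parts is cut by at most $m/2$ partitions. For (P3), a region that meets $B(v,6u_q)$ has a leader in $B(v,11u_q)$, so its defining part meets that ball.

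A region $H'$ is a *child* of a region $H$ of layer $q$ if $H'$ has smaller height and contains a shard within $6u_q$ of a shard of $H$. Their coordinators are then at distance at most $113w_q$.

### 4.2 Coordination Algorithm

A *job* $J$ of layer $q$ consists of a home shard $v$, a cluster $C$ of layer $q$, and a nonempty set of shards that it *uses*,
$$S(J)\subseteq B(v,2^q)\subseteq C.$$
The home *submits* $J$ by sending it to the coordinator of the region formed from $C$. The job *completes* when the home is notified.

Each shard owns one *token*, which it lends to leaders. A leader serves jobs in *sessions*, during which it holds the tokens of all shards that these jobs use. The schedulers will specify what a session does. Here we need only one property, for a fixed $\gamma\ge1$.

- **(S)** A session of layer $q$ involves only its leader and the shards of its cluster. During an interval that is timely at these shards, it ends within $16\gamma u_q$ time of its own start or the start of the interval, whichever is later.

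A shard plays each of its roles below independently.

---

**Algorithm 1: Multi-Leader Coordination**

**Coordinator of region $H$.** Keep submitted jobs in a queue, and repeat:

1. Wait until the queue is nonempty.
2. *Doorway.* Send QUERY to the coordinator of every child of $H$, and wait for all replies.
3. Begin an *epoch* whose batch is the whole queue, and empty the queue. Send START, with the epoch number and the batch, to every leader that has a job in the batch.
4. Wait for DONE from all these leaders. End the epoch and notify the homes of its jobs.

Answer a QUERY at once if no epoch is in progress. Otherwise answer it when the current epoch ends.

**Leader of cluster $C$.**

5. On the first START of an epoch, *open* the epoch: forward START to all other leaders with jobs in the batch, and send REQUEST to every shard used by a job of $C$ in the batch.
6. Whenever no session is running, do the following in order.
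   - (a) Return, marked *final*, each held token that no unserved job uses.
   - (b) Return, unmarked, each other held token that has been recalled.
   - (c) If some unserved jobs have all their tokens present, start one session for all such jobs. They are *served* when it ends.
7. When all requests have been acknowledged, send DONE.

**Shard $x$.** A request has the height of its cluster. It is *open* from its arrival until the token returns from that leader marked final. Then $x$ *closes* it and acknowledges it.

8. If the token is at $x$ and some request is open, lend it to the highest open request.
9. If the token is on loan and a higher request is open, send RECALL, once per loan.

---

Loans are numbered, and a leader ignores a RECALL for a loan it has already returned. A recalled request stays open.

### 4.3 Correctness Analysis

**Lemma 2 (Safety).** Two sessions whose jobs use a common shard never overlap. If a request of layer $q$ is open at $x$, then its epoch is in progress and contains an incomplete job of layer $q$ that uses $x$.

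*Proof.* There is one token per shard. A leader runs one session at a time and returns tokens only between sessions. This proves the first claim. For the second, an epoch ends only after all its requests are closed, and its jobs complete only after it ends. ∎

**Lemma 3 (Doorway).** If $H'$ is a child of $H$, then each epoch of $H'$ overlaps at most one epoch of $H$.

*Proof.* Suppose two epochs of $H$ overlap an epoch $E$ of $H'$. Between these two epochs, $H$ sends a QUERY to $H'$ and receives the reply. Both events occur during $E$. But a QUERY that arrives during $E$ is answered only when $E$ ends. ∎

### 4.4 Performance Analysis

Call an interval *$Q$-calm* in $U$ if it is timely in $U$ and, throughout it, no shard of $U$ has an open request of layer greater than $Q$.

**Lemma 4 (Confinement).** Let $J$ be a job of layer at most $Q$ with home $v$. Suppose its leader has opened its epoch by time $t$. If $[t,t+570\gamma w_Q]$ is $Q$-calm in $B(v,16u_Q)$, then $J$ is served by the end of this interval.

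*Proof.* Let $E_0$ be the epoch of $J$ and $H_0$ its region. Note that $v\in H_0$.

*Step 1: the relevant epochs.* Call a region of layer $q\le Q$ *relevant* if it is higher than $H_0$ and meets $B(v,6u_q)$. Then $H_0$ is a child of it. By Lemma 3, each relevant region has at most one epoch that overlaps $E_0$.

List these epochs as $E_1,\dots,E_p$ in nondecreasing order of height. The list refers to the whole run, so it includes epochs that begin after $t$. Let $q_j$ be the layer of $E_j$. By (P3), each layer occurs at most $3m/2$ times among $q_0,\dots,q_p$.

*Step 2: nested balls.* Put
$$a_j=\sum_{i=0}^{j}2^{q_i+1},\qquad B_j=B(v,a_j).$$
The layers are nondecreasing, so
$$a_j\le\frac{3m}{2}\sum_{q\le q_j}2^{q+1}\le6u_{q_j}.\tag{2}$$

Let $\mathcal J_0=\{J\}$. For $j\ge1$, let $\mathcal J_j$ be the set of jobs of $E_j$ that use a shard of $B_{j-1}$. The shards used by a job of layer $q$ are within $2^{q+1}$ of each other. Thus every job in $\mathcal J_j$ uses only shards of $B_j$.

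Index $j$ becomes *live* when the leader of some job in $\mathcal J_j$ first opens $E_j$. Index 0 stops being live when $J$ is served. An index $j\ge1$ stops being live once every shard of $B_{j-1}$ used by a job of $E_j$ has closed its request from $E_j$. Each index is therefore live during at most one interval.

*Step 3: the largest live index makes progress.* Consider a moment $\theta\ge t$ at which $J$ is unserved. Let $j$ be the largest live index, put $u=\gamma u_{q_j}$, and assume $\theta+95u$ lies in the calm interval. We claim that one of three events occurs by time $\theta+95u$:

- $J$ is served;
- $j$ stops being live;
- a larger index becomes live.

Suppose none occurs. Then $E_0$ is in progress throughout $[\theta,\theta+95u]$. We first show:

> ($*$) During $[\theta,\theta+95u]$, no shard of $B_j$ has an open request higher than $E_j$.

Suppose $x\in B_j$ has such a request. Its layer $q$ satisfies $q_j\le q\le Q$. Its region contains $x$, so by (2) it meets $B(v,6u_q)$ and is relevant. Its epoch is in progress by Lemma 2, so that epoch is $E_i$ for some $i>j$. Since $x\in B_j\subseteq B_{i-1}$, the requesting leader has a job in $\mathcal J_i$. That leader has opened $E_i$, and its request at $x$ is not closed. Hence $i$ is live, a contradiction. This proves ($*$).

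We now follow the jobs in $\mathcal J_j$. Every cluster considered below meets $B_j$ and has layer at most $q_j$. Its leader is thus within $11u_{q_j}$ of $v$ and its shards are within $16u_{q_j}$, so the timing assumptions apply.

One leader of a job in $\mathcal J_j$ has already forwarded START. All these leaders therefore open $E_j$ by $\theta+22u$, and their requests arrive by $\theta+27u$.

Let $x$ be used by a job in $\mathcal J_j$. Suppose its request from $E_j$ is still open at time $\theta+27u$. By ($*$), it is the highest open request at $x$. If the token is on loan to a lower request, the RECALL arrives by $\theta+32u$. Any session running at that leader ends by $\theta+48u$, and line 6 returns the token before another session starts. The token is back at $x$ by $\theta+53u$. In every case it reaches the leader in $E_j$ by $\theta+58u$.

This loan to $E_j$ is not recalled during the interval, by ($*$). Nor was it recalled before $\theta$: the higher request that causes a recall stays open at least until the loan ends, which would contradict ($*$). So the token stays at the leader until all its jobs that use $x$ are served.

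By $\theta+58u$, therefore, each job in $\mathcal J_j$ is served or has all its tokens present. A running session ends by $\theta+74u$. The next session includes all of that leader's remaining jobs in $\mathcal J_j$ and ends by $\theta+90u$.

If $j=0$, then $J$ is served. If $j\ge1$, every job of $E_j$ that uses a shard of $B_{j-1}$ is served. The token of such a shard is returned marked final as soon as the last job using it is served. These requests are closed by $\theta+95u$, so $j$ stops being live. Both cases contradict our supposition, which proves the claim.

*Step 4: counting.* Start at $t$ and apply the claim repeatedly, each time restarting at the first of the three events, until $J$ is served. If a larger index $i$ becomes live, charge the elapsed time to the beginning of $i$. Otherwise charge it to the end of $j$. Each beginning and each end is charged at most once. A charge to index $i$ is at most $95\gamma u_{q_i}$, because the layers are nondecreasing. The total is at most
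$$\sum_{i=0}^p190\gamma u_{q_i}\le190\gamma\cdot\frac{3m}{2}\sum_{q\le Q}u_q\le570\gamma w_Q .$$
At each application the end of $j$ has not yet been charged. The same sum therefore shows that $\theta+95u$ lies in the calm interval, as the claim requires. ∎

**Lemma 5.** Suppose an epoch of layer at most $Q$ with coordinator $y$ is in progress at time $t$. If $[t,t+700\gamma w_Q]$ is $Q$-calm in $B(y,57w_Q)$, then the epoch ends within this interval.

*Proof.* By (P2), all leaders with jobs in the epoch open it within $56w_Q$ time. For the home $v$ of any of these jobs, $B(v,16u_Q)\subseteq B(y,57w_Q)$. Applying Lemma 4 to each job shows that all are served within a further $570\gamma w_Q$. Final returns and acknowledgments take at most $10u_Q\le w_Q$, and DONE takes at most $56w_Q$. The sum is below $700\gamma w_Q$. ∎

**Theorem 1.** Assume (S). Let $J$ be a job of layer at most $Q$ with home $v$, submitted by time $t$. If $[t,t+2500\gamma w_Q]$ is $Q$-calm in $B(v,226w_Q)$, then $J$ completes by the end of this interval. This holds for any history before $t$ and any number of other jobs.

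*Proof.* The coordinator of $J$ is within $56w_Q$ of $v$, and the coordinators of its children are within $169w_Q$. So Lemma 5 applies to the epochs of all these regions. The job passes through at most the following stages.

| Stage | Time at most |
|---|---|
| $J$ reaches the coordinator | $56w_Q$ |
| The epoch then in progress ends | $700\gamma w_Q$ |
| The queries reach the children | $113w_Q$ |
| The children's epochs that delay these queries end | $700\gamma w_Q$ |
| The replies return | $113w_Q$ |
| The epoch containing $J$ runs | $700\gamma w_Q$ |
| The home is notified | $56w_Q$ |

A child that is in its own doorway answers at once, so doorway waits do not form chains. If $J$ arrives during a doorway, it joins the epoch that follows it. The total is below $2500\gamma w_Q$. ∎

**Corollary 1 (Liveness).** If every message is eventually delivered and every execution step eventually ends, then every submitted job completes.

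*Proof.* Cut the sequence of events into finite blocks, so that every message or step begun in one block finishes by the end of the next. Assign time $i/2$ to the $i$-th block. The algorithm uses no clocks, so this is still a run of it, and the run is timely everywhere. Apply Theorem 1 with $Q$ equal to the top layer. ∎

## 5 Stateless Scheduler

Executing all available transactions in each session would make the session length depend on the load. We instead limit every session to a few colors, submit each transaction to many clusters, and give precedence to older transactions.

A transaction is *light* if it has at most $\sqrt s$ destinations, and *heavy* otherwise. These are its two possible *kinds*. Each shard keeps a counter and a list of transactions. It removes a transaction from the list when it records the outcome. Each token carries, for every home shard, the identifier of the last transaction of that home executed with the token.

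---

**Algorithm 2: Stateless Multi-Leader Scheduler**

**Registration of $T$ by its home $v$.** Each of the three rounds waits for all answers.

1. Every destination lists $T$, increments its counter, and returns the new value as a *ticket*. The *stamp* of $T$ is the pair (largest ticket, identifier of $T$). Stamps are ordered lexicographically.
2. Every destination raises its counter to at least the largest ticket of $T$, and returns its list.
3. Every destination returns its list again. A *rival* of $T$ is another transaction of the same kind that appears in both lists of some destination. Let $b(T)$ be the number of rivals.

**Submission of $T$.** Let $q=\lceil\log d(T)\rceil$.

4. Run a *pass*: for every cluster of layer $q$ that contains $B(v,2^q)$, submit a job that carries $T$ and uses $S(T)$. Wait until all these jobs complete.
5. If one of them reports that $T$ was executed, finalize $T$. Otherwise run another pass.

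**Session at a leader.** Let $z=m$.

6. Discard the transactions that the tokens show to be already executed.
7. Color the remaining light transactions in increasing order of stamp, giving each the least color not used by an earlier conflicting one. Color the heavy transactions separately in the same way. Select the first $z$ color classes of each kind.
8. Send each destination its selected subtransactions, ordered by class with light classes first. It processes them in this order: it validates one, votes to that transaction's home, waits for the decision, and records it. A home decides when it has all votes.
9. When all these destinations report that they have finished, mark the selected transactions on their tokens as executed and end the session.

---

The reports in line 5 travel with the DONE messages and notifications of Algorithm 1.

Property (S) holds with $\gamma=1$. The ordered lists arrive within $5u_q$. By induction on the classes, each class adds at most $1+2\cdot2^q\le3\cdot2^q$ time, so the at most $2m$ classes add at most $6u_q$. The final reports take $5u_q$. The same bounds hold from any intermediate state of the session.

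### 5.1 Correctness Analysis

**Lemma 6 (Safety).** Every transaction is executed at most once and has the same outcome at all its destinations. All local chains agree with a single serial order.

*Proof.* By Lemma 2, sessions that contain the same transaction $T$ do not overlap. Once one executes $T$, the later ones discard it in line 6. Its mark is not overwritten too early, because its home generates no new transaction until all jobs of $T$ complete. The outcome is decided once and sent to all destinations.

Order the executed transactions by the start of their sessions, then by class, breaking ties arbitrarily. Two conflicting transactions lie in nonoverlapping sessions or in different classes of one session. Every common destination therefore processes them in this order. ∎

**Lemma 7 (Rivals).** Let $t_T$ be the moment between the second and third registration rounds of $T$.

1. All rivals of $T$ are pending at $t_T$. If the load at $t_T$ is $l$, then $b(T)\le l\kappa$.
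2. If a pass ends without $T$ being executed, then at least $zm/2$ rivals of $T$ are executed during that pass.

*Proof.* (1) A rival is listed at some destination both before and after $t_T$, so it is pending at $t_T$. If $T$ is light, then $b(T)\le l\,|S(T)|\le l\kappa$. If $T$ is heavy, then $\kappa=\sqrt s$. The pending transactions have at most $ls$ subtransactions in total, so at most $l\sqrt s$ of them are heavy.

(2) Consider a session that contains $T$ but does not select it. Greedy coloring gave each of the colors $1,\dots,z$ to a conflicting transaction of the same kind with a smaller stamp. These $z$ transactions are executed in the session.

Let $T'$ be one of them, and let $x$ be a destination it shares with $T$. The ticket of $T'$ at $x$ is at most the largest ticket of $T$. So it was issued before $x$ handled the second round of $T$. The outcome of $T'$ is recorded only after the session starts, which is after the third round of $T$. Thus $T'$ appears in both lists of $x$ and is a rival.

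A pass puts $T$ in at least $m/2$ sessions. By Lemma 6, the rivals executed in them are distinct. ∎

**Lemma 8 (Liveness).** A transaction $T$ needs at most $1+2b(T)/m^2$ passes. Under the assumptions of Corollary 1, it eventually finalizes.

*Proof.* Each unsuccessful pass executes at least $m^2/2$ of its rivals. Every pass ends by Corollary 1. ∎

### 5.2 Performance Analysis

From now on, $c=2\cdot10^4$.

**Theorem 2.** Let $T$ be pending at time $t$ under Algorithm 2, with home $v$. Let $d\ge d(T)$ and $\Lambda=cd\,(b(T)+m^2)$. Suppose that:

- $[t,t+\Lambda]$ is timely in $B(v,cdm^2)$;
- every transaction that is pending during this interval and has a destination in this ball has radius at most $d$.

Then $T$ finalizes by time $t+\Lambda$.

*Proof.* Put $Q=\lceil\log d\rceil$, so that $w_Q\le2dm^2$. By Lemma 2, an open request at a shard comes from a pending transaction of the same layer with that destination. Hence the interval is $Q$-calm in the ball.

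Registration takes at most $6d$ time. By Theorem 1, each pass takes at most $5000dm^2$, and so does the remainder of a pass already under way at $t$. By Lemma 8, the total is at most
$$6d+\bigl(1+2b(T)/m^2\bigr)\cdot5000dm^2\le\Lambda .\qquad∎$$

**Corollary 2.** At every $t\ge\mathrm{GST}$, Algorithm 2 has latency $O(d_t(l_t\kappa+\log^2 s))$ and peak competitive ratio $O(d_t\kappa+\log^2 s)$.

*Proof.* Let $T\in\mathcal T_t$ and take $d=d_t$. If $T$ were still pending at $t+\Lambda$, then $[t,t+\Lambda]\subseteq[t,t^+]$. The hypotheses of Theorem 2 would hold, giving a contradiction. Lemma 7 gives $b(T)\le l_t\kappa$, and inequality (1) of Section 3.4 gives the ratio. ∎

### 5.3 Dining Philosophers

There are $n\ge2$ philosophers at the vertices of a connected conflict graph $G$. They communicate along its edges and become hungry repeatedly at arbitrary times. Neighbors must never eat simultaneously. The *response time* is the time from becoming hungry to eating. As usual for asynchronous algorithms, it is measured with every message delay and every meal lasting at most one unit.

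**Theorem 3.** Suppose $G$ is known and message sizes are unrestricted. There is a deterministic asynchronous algorithm in which every philosopher $p$ has response time $O(\deg(p)+\log^2 n)$. If a proper coloring of $G$ with $\chi$ colors is also known, there is one with response time $O(\chi\log n+\log^2 n)$.

*Proof.* Subdivide each edge of $G$ by a *fork*. Take the philosophers and forks as shards, with the shortest-path metric of the subdivided graph and unit edge lengths. Then $s\le n^2$.

Each fork is simulated by one of its two philosophers. Shards at distance $r$ have hosts at distance at most $r$ in $G$. Routing along fixed shortest paths, with sequence numbers, therefore gives timely FIFO channels.

A hungry philosopher generates a transaction whose destinations are its forks. All transactions have radius 1. Forks validate instantly. A philosopher eats after collecting all votes and sends the decision when the meal ends. A class still takes at most three time units, so (S) holds. A fork does not vote again until it receives the decision, so neighbors never eat together.

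The rivals of $p$'s transaction are pending at one moment, so they belong to distinct neighbors. Hence there are at most $\deg(p)$ of them, and Theorem 2 gives the bound $O(\deg(p)+\log^2 n)$. If $p$ becomes hungry before its previous transaction finalizes, it first waits for the end of the current pass. This adds $O(\log^2 n)$.

For the second claim, let each session execute all its unexecuted transactions, using the given colors as classes. A session lasts at most $10m+3\chi$, so (S) holds with $\gamma=1+\chi/m$. One pass suffices, and by Theorem 1 it takes $O(m^2+\chi m)$ time. ∎

If the $\delta+1$ members of a clique become hungry together and meals take unit time, one of them waits at least $\delta$. The first bound is therefore worst-case optimal when $\delta\ge\log^2 n$.

## 6 Stateful Scheduler

A stateful leader executes a color class without exchanging messages, so a session of the same length can handle more classes. We let a transaction with many rivals choose a higher layer, where a single pass is enough.

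---

**Algorithm 3: Stateful Multi-Leader Scheduler**

Run Algorithm 2 with the following changes.

1. A token also carries the account states of its shard and a log of executed subtransactions. Whenever the token returns, the shard appends the log to its local chain, records the outcomes, and clears the log.
2. After registration, $T$ uses the least layer $q$ with $2^q\ge d(T)$ and $w_q>2b(T)$.
3. A session of layer $q$ uses $z=u_q$. In place of lines 8 and 9, the leader executes the selected classes itself, one per execution step. It updates the states, logs and marks in the tokens, and then ends the session.

---

The required layer exists because $d(T)\le D$ and $b(T)<s$. A session has at most $2u_q$ steps, so (S) holds with $\gamma=1$.

### 6.1 Correctness Analysis

**Lemma 9 (Safety).** The conclusions of Lemma 6 hold for Algorithm 3. Every transaction reads the states produced by its predecessors in the serial order, and its outcome is recorded at all destinations before it finalizes.

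*Proof.* Use the serial order from Lemma 6. The marks again prevent repeated execution. The state of a shard is changed only through its unique token, so its changes follow this order. The token returns to its shard between loans, so logs are appended in the same order. Finally, a job completes only after all requests of its epoch are closed. By then the logs from its session have been appended. ∎

**Lemma 10 (Liveness).** Every transaction needs only one pass. Under the assumptions of Corollary 1, it eventually finalizes.

*Proof.* The proof of Lemma 7 applies unchanged. An unsuccessful pass would execute at least $zm/2=w_q/2>b(T)$ rivals, which is impossible. The pass ends by Corollary 1. ∎

### 6.2 Performance Analysis

Define the *weight* of a registered transaction as
$$\omega(T)=b(T)+m^2d(T).$$

**Theorem 4.** Let $T$ be pending at time $t$ under Algorithm 3, with home $v$, and let $W\ge\omega(T)$. Suppose that:

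- $[t,t+cW]$ is timely in $B(v,cW)$;
- throughout this interval, every registered pending transaction with a destination in this ball has weight at most $W$.

Then $T$ finalizes by time $t+cW$.

*Proof.* Suppose a transaction $T'$ uses layer $q$. If $q=0$, then $w_q=m^2\le\omega(T')$. If $q>0$, minimality gives $2^{q-1}<d(T')$ or $w_{q-1}\le2b(T')$. In all cases $w_q\le4\omega(T')$.

Let $Q$ be the largest layer with $w_Q\le4W$. Then $T$ has layer at most $Q$, and by Lemma 2 the interval is $Q$-calm in the ball.

Registration takes at most $6d(T)\le W$ time. By Lemma 10 there is only one pass. By Theorem 1 it takes at most $2500w_Q\le10^4W$. The sum is less than $cW$. ∎

**Corollary 3.** At every $t\ge\mathrm{GST}$, Algorithm 3 has latency
$$O\bigl(l_t\cdot\min\{k,\sqrt s\}+d_t\log^2 s\bigr)$$
and peak competitive ratio $O(\min\{k,\sqrt s\}+\log^2 s)$.

*Proof.* Take $W=l_t\kappa+m^2d_t$. A transaction that is registered and pending at some moment of $[t,t^+]$ was generated and registered within $[t^-,t^+]$. By Lemma 7, its weight is at most $W$.

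If $t^+>t+cW$, Theorem 4 applies to every member of $\mathcal T_t$ and gives $t^+\le t+cW$, a contradiction. This proves the latency bound. The ratio follows from inequality (1) of Section 3.4. ∎

The term $l\kappa$ cannot be improved in general, by the following standard example (compare [2]). Let $l\ge2$ and $p=\lfloor\kappa\rfloor$, and assume $(p+1)\lfloor l/2\rfloor\le s$. Form $p+1$ groups of $\lfloor l/2\rfloor$ transactions. Give each pair of groups its own shard, accessed by all transactions of both groups. This needs $p(p+1)/2\le s$ shards. Each transaction has $p\le k$ destinations, and the load is at most $l$. All transactions conflict pairwise, so every schedule needs $\Omega(l\kappa)$ steps.

## 7 Conclusion

On a known shard graph with reliable shards and unrestricted messages, local transaction latency requires neither synchrony nor clocks. After any asynchronous history, our deterministic stateful scheduler has latency $O(l\cdot\min\{k,\sqrt s\}+d\log^2 s)$ once the network is timely. The same coordination protocol gives a stateless scheduler, and a dining philosophers algorithm with optimal worst-case response time for degrees of at least $\log^2 n$.

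Three questions remain open. We do not know whether the factor $\log^2 s$ on the distance term is necessary. We have not bounded the ratio against the instantaneous optimum $\tau^*(\mathcal T_t)$ for fluctuating workloads. Finally, our protocol forwards whole batches among leaders, and it would be useful to obtain similar latency over links of bounded capacity.
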